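# Testing the Feature-wise Change Point Model for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ghosal (2018) describe a sequence of $n$ curves through $p$ wavelet features, each of which changes at most once, at a time of its own. We ask how far the truth must be from this model before the data can refute it. For all $n\ge3$ and $p\ge1$, we show that the minimax squared separation distance, in units of the noise variance, is of order
$$\sqrt{np}+p^{4/5}\log^{1/5}\big(1+n^{5/4}p^{-1/4}\big).$$
The sizes and positions of the changes are unrestricted. The lower bound comes from features with two changes that imitate a single change at an uncertain time. The upper bound comes from a polynomial of degree four that controls the distance from the model. For curves in a Sobolev ball, we obtain the separation rate up to a power of $\log n$, and find that its form changes at smoothness $3/2$.

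## 1 Introduction

Most change point tests take the absence of change as the null hypothesis. Berkes et al. (2009) and Aue et al. (2018) constructed such tests for functional data. Liu et al. (2021) found the minimax rate for detecting a change in a high-dimensional mean, and Pilliat et al. (2023) treated several changes. Joseph and Wolfson (1993) and Tang et al. (2026) gave each of many series its own change time. Bai and Perron (1998) tested a given number of breaks against one more in a single series. Li and Ghosal (2018) assumed that every wavelet coefficient of a sequence of curves changes at most once. Their posterior probabilities, similarity matrix and overall change point all rest on this assumption.

In this paper, we ask how well the assumption itself can be tested. The null hypothesis is a union of $(n-1)^p$ subspaces. Gayraud and Pouet (2005) showed that a composite null hypothesis of small entropy is as easy to test as a simple one. Comminges and Dalalyan (2013), Blanchard et al. (2018) and Carpentier and Verzelen (2019) studied quadratic, convex and sparse null hypotheses. The closest work we know is Cai and Tan (2015), who used a quartic functional to test whether two sparse vectors have disjoint supports. That hypothesis resembles our case $n=3$. For the present problem, standard arguments place the squared separation between $\sqrt{np}$ and $\sqrt{np}+p\log n$, and we know of no earlier determination of the rate. Theorem 1 gives it up to constants.

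| Number of curves | Squared separation |
|---|---|
| $n\lesssim p^{1/5}$ | $n^{1/4}p^{3/4}$ |
| $p^{1/5}\lesssim n\lesssim p^{3/5}\log^{2/5}p$ | $p^{4/5}\log^{1/5}(1+np^{-1/5})$ |
| $n\gtrsim p^{3/5}\log^{2/5}p$ | $\sqrt{np}$ |

With known change times the rate is $\sqrt{np}$ throughout. Thus the unknown times have a polynomial cost when the features greatly outnumber the curves. Theorem 2 treats continuously observed curves.

## 2 Model

We use the model of Li and Ghosal (2018), with a known noise variance as in their consistency theory. After an orthogonal wavelet transform and rescaling, the $l$th feature of the $n$ curves is observed as
$$y_l\sim \mathrm N(\theta_l,I_n),\qquad l=1,\dots,p,$$
independently over $l$. Let $\mathcal K$ be the cone of vectors in $\mathbb R^n$ that are constant on $\{1,\dots,\tau\}$ and on $\{\tau+1,\dots,n\}$ for some $1\le\tau\le n-1$. Let $d(\theta)$ be the Euclidean distance from $\theta$ to $\mathcal K$. The squared distance of the truth from the model is
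$$D=\sum_l d(\theta_l)^2 .$$

Fix $\eta\in(0,1)$. We define $\Delta^*(n,p)$ as the infimum of those $\Delta$ for which some test of $D=0$ against $D\ge\Delta$ has worst-case error probabilities summing to at most $\eta$. Tests may be randomized.

Throughout, $n\ge3$. The constants in $\lesssim$ and $\asymp$, and those written $C$, depend only on $\eta$ and, in Section 7, on the smoothness. Constants written $C_0$ or $C_*$ are absolute. For an integer $m\ge1$, put
$$N_m=m\log(1+n/m),\qquad\text{so that } N_m\gtrsim\min(n,m).$$

## 3 Prior Distributions

The lower bounds use priors under which the features are independent and identically distributed. Let $P_0$ and $P_1$ be the marginal laws of one observed feature under the null and the alternative. If $p\log(1+\chi^2(P_1,P_0))$ is below a small constant depending on $\eta$, then every test has error sum above $\eta$.

The first pair of priors uses moment matching, as in Lepski et al. (1999). Placing the matched perturbation at a random time gains an extra factor $N_m$.

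**Lemma 1.** *Let $0<\nu\le1/m$. There are priors $\pi_0,\pi_1$ on $\{\|\theta\|^2\le4\nu m\}$ with $\chi^2(P_1,P_0)\lesssim\nu^4/N_m$, such that $\pi_0$ is supported on $\mathcal K$ and $\pi_1$ is supported on vectors with exactly two changes and $d^2\ge\nu/16$.*

*Proof.* Let $t_1=1$, $q_k=\lceil t_k/m\rceil$ and $t_{k+1}=t_k+q_k$. Let $M\ge1$ be the largest index with $t_{M+1}\le2n/3$. Since $t_{k+1}+m\le(1+1/m)(t_k+m)$, we have $1+2n/(3m)\le(1+1/m)^{M+2}$. Hence $M\gtrsim N_m$.

Draw independently an index $k$ uniform on $\{1,\dots,M\}$, a uniform sign $\epsilon$ and a variable $X$, and set
$$\theta=\epsilon\sqrt{\nu/q_k}\,\big(\mathbf 1_{[1,t_k]}+X\mathbf 1_{(t_k,t_{k+1}]}\big).$$
Under $\pi_0$, $X$ is uniform on $\{0,1\}$, so $\theta\in\mathcal K$. Under $\pi_1$, $X$ equals $-1/2,\,1/2,\,3/2$ with probabilities $1/8,\,3/4,\,1/8$. The two laws of $X$ share their first three moments, and $\|\theta\|^2\le\nu m+9\nu/4\le4\nu m$.

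Under $\pi_1$, $\theta$ has three constant stretches. Each has at least $q_k$ points, and adjacent levels differ by at least $\frac12\sqrt{\nu/q_k}$. A member of $\mathcal K$ takes a single value on at least $q_k/2$ points from each of two adjacent stretches. Thus $d^2\ge\nu/16$.

Let $f_0,f_1$ be the densities of $P_0,P_1$ with respect to $\mathrm N(0,I_n)$. The random sign and $\|\theta\|^2\le4$ give $f_0\ge e^{-2}$. Hence
$$\chi^2(P_1,P_0)\le e^2\int(f_1-f_0)^2\,d\mathrm N(0,I_n)=e^2\iint e^{\langle\theta,\theta'\rangle}\,d(\pi_1-\pi_0)(\theta)\,d(\pi_1-\pi_0)(\theta').$$
If $k<k'$, then $\langle\theta,\theta'\rangle$ does not depend on $X'$. By symmetry, all terms with $k\ne k'$ vanish.

If $k=k'$, then $\langle\theta,\theta'\rangle=\epsilon\epsilon'(\nu t_k/q_k+\nu XX')$, where $\nu t_k/q_k\le1$. Expand the exponential in powers of $\nu XX'$. The powers up to three cancel, so each of these $M$ terms is $O(\nu^4/M^2)$. ∎

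The second prior is the usual one from signal detection (Ingster and Suslina, 2003).

**Lemma 2.** *Let $\delta>0$ and $P_0=\mathrm N(0,I_n)$. There is a prior on $\{\|\theta\|^2\le2n\delta^2,\ d^2\ge n\delta^2/2\}$ with $1+\chi^2(P_1,P_0)\le e^{6n\delta^4}$.*

*Proof.* On each of $\lfloor n/3\rfloor$ disjoint consecutive triples, put $\pm\delta(1,-2,1)$ with independent uniform signs. Put zero elsewhere. Each triple contributes at least $9\delta^2/2$ to $d^2$, and $1+\chi^2=\cosh(6\delta^2)^{\lfloor n/3\rfloor}$. ∎

## 4 Distance from the Model

In this section and the next, we consider one feature $\theta$ and write $d=d(\theta)$. All the functionals used vanish on constant vectors, so we may take $\theta$ to be centered.

### 4.1 Contrasts

For $1\le t\le n-1$, let $v_t$ be the centered indicator of $\{i>t\}$, normalized to unit length. Put $Z_t=\langle\theta,v_t\rangle$ and $x_t=\frac12\log\frac{t}{n-t}$. Direct calculation gives the classical CUSUM correlation
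$$\langle v_t,v_u\rangle=e^{-|x_t-x_u|}.$$
The centered members of $\mathcal K$ are the vectors $\kappa v_\tau$, and $d^2=\|\theta\|^2-\max_tZ_t^2$.

A *cell* is an interval $c=[t,u]$ with integer endpoints $1\le t<u\le n-1$. Its *size* is $|c|=u-t$ and its *length* is $\ell_c=x_u-x_t$. We write $c\prec c'$ if $c$ ends at or before the start of $c'$, and call such cells non-overlapping. With $\rho_c=e^{-\ell_c}$ and $\gamma_c=(1-\rho_c^2)^{1/2}$, define
$$A_c=\frac{Z_t-\rho_cZ_u}{\gamma_c},\qquad B_c=\frac{Z_u-\rho_cZ_t}{\gamma_c}.$$
These are linear functionals of unit norm, and
$$\gamma_cZ_t=A_c+\rho_cB_c,\qquad\gamma_cZ_u=B_c+\rho_cA_c.\tag{1}$$
The functional $A_c$ vanishes at $v_\tau$ for $\tau\ge u$, and $B_c$ vanishes at $v_\tau$ for $\tau\le t$. It follows that the $A_c$ of non-overlapping cells are orthonormal, as are the $B_c$. It also follows that
$$A_cB_{c'}=0\ \text{ on }\mathcal K\quad\text{if }c\prec c',\text{ or if }c=c'\text{ has size one.}\tag{2}$$

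Let $L_t=\sum_{i<t}A_{[i,i+1]}^2$ and $R_t=\sum_{i\ge t}B_{[i,i+1]}^2$. For $a\le b$, let $E_{[a,b]}$ be the squared norm of the projection of $\theta$ on $\mathrm{span}(v_a,\dots,v_b)$. Orthogonality and a dimension count give
$$\|\theta\|^2=L_a+E_{[a,b]}+R_b,\qquad d^2=\min_t(L_t+R_t).\tag{3}$$

For a cell $I=[t,u]$, let $W_I$ be the squared norm of the projection of $\theta$ on $\mathrm{span}(v_t,\dots,v_u)\ominus\mathrm{span}(v_t,v_u)$. Put $\mathcal E_I=W_I+A_I^2+B_I^2$. Then $L_u-L_t=W_I+A_I^2$ and $R_t-R_u=W_I+B_I^2$. By Bessel's inequality, non-overlapping cells $c\subset I$ satisfy
$$\sum_c(A_c^2+B_c^2)\le2\mathcal E_I.\tag{4}$$

Finally, $x_{t+1}-x_t<1$, and
$$x_{t+1}-x_t\asymp1/\min(t,n-t)\asymp e^{2|x_t|}/n.\tag{5}$$
Hence, if $c\subset I$ and $\ell_I\le3$, then $\ell_c\asymp\ell_I|c|/|I|$, $\gamma_c^2\asymp\ell_c$ and $\rho_c\asymp1$.

### 4.2 A Polynomial Bound

Fix $a<b$. We divide $[a,b]$ into $q\lesssim\log n$ consecutive cells, called *roots*. If $\ell_{[a,b]}\le3$, there is one root. Otherwise we take roots with lengths in $[1,3]$, obtained by cutting greedily from the left and merging a short remainder into the last root.

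Give each root $I$ an integer $k_I\ge0$ with $2^{k_I}<2|I|$. Bisect $I$ by size, as evenly as possible, down to depth $k_I$, without splitting cells of size one. Unsplit cells are *leaves*. A cell $c$ of depth $k$ in $I$ has length $\asymp2^{-k}\ell_I$, so all cells of one depth have comparable lengths. Its *height* is $h(c)=k_I-k$.

A *chain* is a sequence of consecutive cells. We call $(c,c')$ *admissible*, with weight $\omega_{cc'}$, in the following cases:

1. $c\prec c'$ are roots, with $\omega_{cc'}=q$;
2. $c\prec c'$ lie in a chain of at most four cells of the same positive depth, with $\omega_{cc'}=2^{h(c)/4}$;
3. $c=c'$ is a leaf of size one, with $\omega_{cc'}=2^{h(c)/4}$.

With $I$ running over the roots, define
$$H=\sum_I\Big(W_I-\frac{A_IB_I}{\rho_I}\Big),\qquad U=\sum_{I:\,2^{k_I}<|I|}2^{-k_I}\mathcal E_I,\qquad Q=\sum_{(c,c')\text{ admissible}}\omega_{cc'}A_c^2B_{c'}^2 .$$

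**Lemma 3.** *We have $H=Q=0$ on $\mathcal K$. For every $\theta$,*
$$E_{[a,b]}-\max_{a\le t\le b}Z_t^2\le H+C_*\big(U+\sqrt Q\big).$$

*Proof.* For a chain of cells $c_i=[t_{i-1},t_i]$, $i=1,\dots,j$, put
$$\Phi=\sum_{i=1}^j\frac{Z_{t_{i-1}}Z_{t_i}}{\rho_{c_i}}-\sum_{i=1}^{j-1}Z_{t_i}^2 .$$
For a chain reduced to a point $t$, put $\Phi=Z_t^2$. Direct substitution gives the decrease in $\Phi$ under three operations:

- deleting the first cell: $(\gamma_{c_1}/\rho_{c_1})A_{c_1}Z_{t_1}$;
- deleting the last cell: $(\gamma_{c_j}/\rho_{c_j})B_{c_j}Z_{t_{j-1}}$;
- splitting a cell into $c\prec c'$: $\gamma_c\gamma_{c'}A_cB_{c'}/(\rho_c\rho_{c'})$.

Let $\Phi_0$ be the value for the chain of roots. Deleting from the left and using (1), we get $\Phi_0=Z_b^2+\sum_I(A_I^2+A_IB_I/\rho_I)$. By (3), $E_{[a,b]}=Z_b^2+\sum_I(W_I+A_I^2)$. Thus $H=E_{[a,b]}-\Phi_0$.

Suppose that $\theta=\kappa v_\tau$, and let $\tau'$ be the point of $[a,b]$ nearest to $\tau$. We can split at $\tau'$ and delete the cells on both sides without changing $\Phi$, so $\Phi_0=Z_{\tau'}^2$. The projection of $v_\tau$ on $\mathrm{span}(v_a,\dots,v_b)$ is a multiple of $v_{\tau'}$, so also $E_{[a,b]}=Z_{\tau'}^2$. Hence $H=0$. By (2), $Q=0$.

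For general $\theta$, let $Z_*=\max_{a\le t\le b}|Z_t|$. We must show that $\Phi_0\le Z_*^2+C_*(U+\sqrt Q)$. Start from the chain of roots, and repeatedly apply the first applicable rule below. At every stage, the cells $c_1,\dots,c_j$ of the chain have a common depth.

(a) *The chain is a point.* Stop. Then $\Phi\le Z_*^2$.

(b) *There are at least three cells.* Let $\alpha$ and $\beta$ be the maxima of $|A_{c_i}|$ and $|B_{c_i}|$ over $1<i<j$. If $\alpha\le\beta$, delete the first cell. By (1) for $c_2$, the change in $\Phi$ is $O(|A_{c_1}|\beta)$. Otherwise delete the last cell, with change $O(\alpha|B_{c_j}|)$.

(c) *Some cell has size one.* Here $j\le2$, and by symmetry we may suppose that the cell is $c_1$. Apply (1) to $c_1$. If $|A_{c_1}|\le|B_{c_1}|$, delete the first cell, with change $O(|A_{c_1}B_{c_1}|)$. Otherwise delete the last cell, with change $O(|A_{c_1}B_{c_j}|)$.

(d) *Some cell is a leaf.* Stop. This leaf has size at least two, so it has depth $k_I$ in a root $I$ with $2^{k_I}<|I|$. Let $\ell\asymp2^{-k_I}\ell_I$ be the largest length in the chain. If $j=1$, then $\Phi\le Z_*^2+(e^\ell-1)|Z_{t_0}Z_{t_1}|$. If $j=2$, then
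$$\Phi\le2e^\ell Z_*|Z_{t_1}|-Z_{t_1}^2\le Z_*^2+(e^{2\ell}-1)Z_{t_1}^2 .$$
The points in these error terms belong to $I$. If $u$ is the right endpoint of $I$ and $t\in I$, then (1) gives $\ell_IZ_t^2\le\ell_I(Z_u^2+W_I+A_I^2)\lesssim\mathcal E_I$. Thus $\Phi\le Z_*^2+C_0U$.

(e) *Otherwise,* split each of the one or two cells into its children.

Each deletion or split changes $\Phi$ by $O(|A_cB_{c'}|)$ for an admissible pair. A pair is used at most once for a split. It is used at most once for a deletion, since it contains the deleted cell.

At depth zero, we use at most $q$ pairs of type 1 and two of type 3. After that, the chain lies in at most two roots, and we use at most six pairs at each depth. The weights are geometric in the height, so $\sum1/\omega_{cc'}\le C_0$ over the pairs used. By the Cauchy–Schwarz inequality, the total change is $O(\sqrt Q)$. ∎

We record one consequence. Applied to a single root, the lemma gives $W_I=A_IB_I/\rho_I$ on $\mathcal K$. Together with (1) and $Z_t=\kappa e^{-|x_t-x_\tau|}$, this yields
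$$\mathcal E_I\asymp A_I^2+B_I^2\asymp\ell_IZ_t^2\quad\text{on }\mathcal K,\text{ for every cell }I\text{ with }\ell_I\le3\text{ and every }t\in I.\tag{6}$$

## 5 Test Statistic

The statistic has a resolution $m\in\mathbb N$, a tolerance $w\in(0,1]$, and a threshold constant $K\ge16$, which will depend only on $\eta$.

We use the familiar device of cloning a Gaussian observation (see Nemirovski, 2000). If $\xi_1,\dots,\xi_8$ are independent $\mathrm N(0,I_n)$ vectors, then the vectors $y/\sqrt8+\xi_i-\bar\xi$ are independent $\mathrm N(\theta/\sqrt8,I_n)$. Since $\mathcal K$ is a cone, this only affects constants. We therefore assume that eight independent $\mathrm N(\theta,I_n)$ copies $y',y'',y^1,\dots,y^6$ are available.

**The window.** Let $\Lambda=\log(e+n/m)$. A cell is *coarse* if both endpoints are multiples of $m$. Put $\lambda_c^2=K\Lambda$ for coarse cells and $\lambda_c^2=K\log n$ for the others. This is a two-level form of the scale-dependent thresholds of Dümbgen and Spokoiny (2001).

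Among the cells with $|B_c(y')|>\lambda_c$, let $c^-$ have the largest left endpoint, and call that endpoint $a-1$. Among the cells with $|A_c(y')|>\lambda_c$, let $c^+$ have the smallest right endpoint, and call that endpoint $b+1$. Define
$$G^-=\frac{B_{c^-}(\theta)^2}{B_{c^-}(y')^2},\qquad G^+=\frac{A_{c^+}(\theta)^2}{A_{c^+}(y')^2}.$$
If $c^-$ does not exist, put $a=1$ and $G^-=1$. If $c^+$ does not exist, put $b=n-1$ and $G^+=1$.

**The depths.** If $a<b$, form the roots of $[a,b]$ and number them from left to right. Write $|I-J|$ for the absolute difference of the numbers of $I$ and $J$. A root is *large* if $|I|>4m$. For such a root, put
$$X_I=\sum_{J\text{ large}}e^{-|I-J|}\big(1+A_J(y'')^2+B_J(y'')^2\big),\qquad k_I=\lceil\log_2\min(|I|,mX_I)\rceil .$$
For the other roots, put $k_I=\lceil\log_2|I|\rceil$.

**The statistic.** Let $\hat\tau$ maximize $Z_t(y')^2$, and define
$$g=\begin{cases}G^-L_a+G^+R_b+H+C_*U+Q/w,&a\le b,\\ G^-G^+(L_{\hat\tau}+R_{\hat\tau}),&a>b,\end{cases}$$
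with $H=U=Q=0$ if $a=b$. Given $y'$ and $y''$, this is a polynomial in $\theta$.

We estimate it by evaluating the linear factors of each product at different copies. We use $y^1,y^2$ for the quadratic forms $L,R,H,U$, we use $y^3,y^4$ for $G^-$, and we use $y^5,y^6$ for $G^+$. For $Q$ we use
$$\hat Q=\sum\omega_{cc'}A_c(y^1)A_c(y^2)B_{c'}(y^3)B_{c'}(y^4).$$
The resulting statistic $T$ satisfies $\mathrm E(T\mid y',y'')=g$, and can be computed in $O(n^2)$ operations.

**Lemma 4.** *The statistic has the following properties.*

1. *If $\theta\in\mathcal K$, then $g\ge0$ and $\mathrm Eg\lesssim m^{-1}\min(\|\theta\|^2,1)\,\mathbf 1\{m<n\}$.*
2. *For every $\theta$, there is an event $\Omega$ with $\mathrm P(\Omega^c)\le8e^{2-K/8}$ such that $g\ge d^2\mathbf 1_\Omega/16-C_0w$.*
3. *For every $\theta$,*
$$\mathrm E(T-g)^2\le C\Big\{n+\frac{(1+d^2)(N_m+\log^{21}n)}{w^2}\Big\}+\frac{C_0d^4}{K}.$$

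*Proof.* Let $\Xi$ be the least number, not below 1, such that $|A_c(y'-\theta)|$ and $|B_c(y'-\theta)|$ are at most $\Xi\lambda_c/2$ for all cells. There are at most $n^2$ cells and at most $e^{2\Lambda}$ coarse cells. Hence $\mathrm P(\Xi>x)\le8e^{2-Kx^2/8}$ for $x\ge1$, and each moment of $\Xi$ is bounded uniformly in $K$.

Put $\Omega=\{\Xi=1\}$ and $\mu=\Xi^2\log n$. We always have $G^\pm\le4\Xi^2$, and $G^\pm\ge1/4$ on $\Omega$. By the definition of $a$ and $b$,
$$A_c^2+B_c^2\lesssim\Xi^2\lambda_c^2\lesssim\mu\qquad\text{for every cell }c\subset[a,b].\tag{7}$$

Let $\theta^\circ=\kappa v_\tau$ be a point of $\mathcal K$ nearest to $\theta$. Divide the large roots into two groups, according to whether the right endpoint exceeds $\tau$. In each nonempty group, let $I^*$ be the root nearest to $\tau$. By (6), every root $I$ in that group satisfies
$$\mathcal E_I(\theta^\circ)\lesssim e^{-2|I-I^*|}\mathcal E_{I^*}(\theta^\circ).\tag{8}$$

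*Part 1.* Here $\theta=\theta^\circ$. If $\tau\ge a$ then $L_a=0$, and if $\tau<a$ then $G^-=0$. Similarly, $R_b=0$ if $\tau\le b$, and $G^+=0$ if $\tau>b$. By Lemma 3, $g=C_*U$ if $a<b$, and $g=0$ otherwise.

Only large roots enter $U$, and there are none if $m\ge n$. By (6) and (8),
$$U\le\sum_{I\text{ large}}\frac{\mathcal E_I}{mX_I}\lesssim\frac1m\sum_{I^*}\frac{A_{I^*}^2+B_{I^*}^2}{1+A_{I^*}(y'')^2+B_{I^*}(y'')^2}.$$
For $\xi\sim\mathrm N(0,1)$, splitting according to whether $|\xi|\le|z|/2$ shows that $\mathrm E[z^2/(1+(z+\xi)^2)]\lesssim\min(z^2,1)$. Condition on $y'$ and apply this to whichever of $A_{I^*},B_{I^*}$ is larger in absolute value.

*Part 2.* If $a>b$, the claim follows from (3). If $a\le b$, put $d_0^2=E_{[a,b]}-\max_{a\le t\le b}Z_t^2\ge0$. Lemma 3 and $C_*\sqrt Q\le Q/w+C_*^2w/4$ give
$$g\ge G^-L_a+G^+R_b+d_0^2-C_0w .$$
By (3), $L_a+R_b+d_0^2\ge d^2$, which proves the claim.

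*Part 3.* We bound the conditional variance of each term of $T$ given $y',y''$, and then take expectations.

*The terms containing $G^\pm$.* Let $F$ denote $L_a$ or $R_b$ when $a\le b$, and $L_{\hat\tau}+R_{\hat\tau}$ when $a>b$.

Suppose that $a\le b$. Then $L_a(\theta^\circ)$ is zero if $\tau\ge a$, and equals $A_{[\tau,a]}(\theta^\circ)^2$ otherwise. The cell $[\tau,a]$ ends at or before $b$, so $|A_{[\tau,a]}(y')|\le\lambda_{[\tau,a]}$. Hence $L_a\le C_0d^2+C\mu$, and the same holds for $R_b$.

Suppose that $a>b$. Let $\zeta$ be the largest norm of the projection of $y'-\theta$ on a space $\mathrm{span}(v_t,v_u)$, so that $\mathrm E\zeta^8\lesssim\log^4n$. The least squares fit $\hat\theta=Z_{\hat\tau}(y')v_{\hat\tau}$ satisfies
$$\|\hat\theta-\theta\|^2\le d^2+2\zeta(\|\hat\theta-\theta\|+d).$$
Thus $F\le\|\hat\theta-\theta\|^2\le(d+2\zeta)^2$.

In both cases, the estimator of $F$ has variance at most $n+2F$. It is conditionally independent of the estimator of its multiplier $G^-$, $G^+$ or $G^-G^+$. Since $\lambda_c^2\ge K$, the latter has second moment at most $C_0\Xi^8$ and variance at most $C_0\Xi^8/K$. The product therefore has variance at most $C_0\Xi^8(n+F+F^2/K)$. The expectation of this bound is at most $C(n+d^2)+C_0d^4/K$.

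*The term $H+C_*U$.* From now on, $a<b$. Put $\mathcal E=\sum_I\mathcal E_I$. Orthonormality gives $\mathcal E(\theta-\theta^\circ)\le2d^2$. Applying (6) to $\theta^\circ$, and then (7), we obtain
$$\mathcal E\lesssim d^2+\sum_I(A_I^2+B_I^2)\lesssim d^2+\mu\log n.\tag{9}$$
A bilinear form $\langle y^1,Sy^2\rangle$ has variance $\|S\|_{\mathrm F}^2+\|S\theta\|^2+\|S^{\mathsf T}\theta\|^2$. For the estimator of $H+C_*U$ this is $O(n+\mathcal E)$, with expectation $O(n+d^2)$.

*The number of cells.* Put $M=\sum_I2^{k_I}$. If there are several roots, (5) shows that $|I|\asymp\min(t,n-t)$ for $t\in I$. Consequently, the roots that are not large have total size $O(\min(n,m))$, and there are $O(\Lambda)$ large roots. Both facts are immediate for a single root. Therefore
$$\mathrm E(M\mid y')\lesssim\min(n,m)+m\sum_{I\text{ large}}(1+A_I^2+B_I^2).$$
Each $I^*$ contains a coarse cell of at least half its size. By (6) and (7), $\mathcal E_{I^*}(\theta^\circ)\lesssim d^2+\Xi^2\Lambda$. By (8), the last sum is then $O(d^2+\Xi^2\Lambda)$. By (7) alone, it is also $O(\mu\Lambda)$. Large roots exist only if $n>4m$, in which case $m\Lambda\asymp N_m$. Hence
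$$\mathrm E(M\mid y')\lesssim N_m\min(\Xi^2+d^2,\ \mu).\tag{10}$$

*The term $Q$.* By (7), a summand of $\hat Q$ has second moment
$$\omega_{cc'}^2(1+A_c^2)^2(1+B_{c'}^2)^2\le\omega_{cc'}^2\{1+C\mu^3(A_c^2+B_{c'}^2)\}.$$
Group the admissible pairs that lie within a root by their height $h$, and by the number of steps, from 0 to 3, from $c$ to $c'$. A group has at most $M2^{-h}$ pairs. Its first cells do not overlap, and neither do its second cells, so its summands are independent. By (4), its standard deviation is $O(2^{h/4}(M2^{-h}+\mu^3\mathcal E)^{1/2})$. Summing over $2^h\le M$ gives $O(M^{1/2}+M^{1/4}(\mu^3\mathcal E)^{1/2})$.

There are $O(\log^2n)$ admissible pairs with cells in different roots. Each has weight $O(M^{1/4}\log n)$, and hence standard deviation $O(M^{1/4}\mu^2\log n)$. Together with (9), this gives
$$\mathrm{Var}(\hat Q\mid y',y'')\lesssim M+(1+d^2)M^{1/2}\,\Xi^8\log^{10}n .$$
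Use the first bound in (10) for $M$ and the second for $M^{1/2}$. The expectation is $O((1+d^2)(N_m+\log^{21}n))$. Dividing by $w^2$ and adding the other terms proves Part 3. ∎

## 6 Minimax Separation Rate

**Theorem 1.** *For all $n\ge3$ and $p\ge1$,*
$$\Delta^*(n,p)\asymp\sqrt{np}+p^{4/5}\log^{1/5}\big(1+n^{5/4}p^{-1/4}\big).$$

*Proof.* Let $w$ be the positive solution of $pw^5=\log(1+nw)$, and put $\Delta=\sqrt{np}+pw$. With $x=nw$ and $z=n^{5/4}p^{-1/4}$, we have $x^5=z^4\log(1+x)$. Thus $x\asymp z$ if $x\le1$, and $z^{4/5}\lesssim x\le z$ otherwise. In both cases $\log(1+x)\asymp\log(1+z)$, so it suffices to show that $\Delta^*\asymp\Delta$.

We note three facts.

- We have $pw\le p^{3/4}n^{1/4}$, so $\Delta\asymp\sqrt{np}$ when $n>p^2$.
- When $n\le p^2$, we have $w\le1$. We then put $m=\lceil1/w\rceil$, so that $N_m\asymp pw^4$.
- When $n\le p^2$, we also have $w^5\le n^{-1/2}\log(1+n)$. Hence $N_m\gtrsim\min(n,m)\gtrsim n^{1/20}\gtrsim\log^{21}n$.

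*Lower bound.* Lemma 2, with $\delta^2$ a small multiple of $(np)^{-1/2}$, gives $\Delta^*\gtrsim\sqrt{np}$. If $n\le p^2$, apply Lemma 1 with $\nu=\epsilon w$ for a small constant $\epsilon\le1/2$. Then $p\chi^2\lesssim\epsilon^4$ and $D\ge\epsilon pw/16$. Thus $\Delta^*\gtrsim pw$.

*Upper bound for $n>p^2$.* Write $y=\theta+\varepsilon$ for one feature. If $\theta\in\mathcal K$, then $d(y)^2\le\|\varepsilon\|^2$.

In general, let $\Pi_\tau$ be the projection on $\mathrm{span}(\mathbf 1,v_\tau)$, and let $e_\tau$ be a unit vector in the direction of $\theta-\Pi_\tau\theta$. Expanding $\|y-\Pi_\tau y\|^2$ gives
$$d(y)^2\ge\|\varepsilon\|^2+\tfrac12d(\theta)^2-\max_\tau\{2\langle e_\tau,\varepsilon\rangle^2+\|\Pi_\tau\varepsilon\|^2\}.$$
The maximum has expectation $O(\log n)$. By the inequalities of Chebyshev and Markov, rejecting when $\sum_ld(y_l)^2>np+C\sqrt{np}$ succeeds once $D$ exceeds a large multiple of $\sqrt{np}+p\log n$. This is $O(\sqrt{np})$ when $n>p^2$.

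*Upper bound for $n\le p^2$.* Construct $T_l$ and $g_l$ independently for each feature, with the above $m$ and $w$. We have $N_m/w^2\asymp pw^2\le pw$ and $\sum_ld(\theta_l)^4\le D^2$. Lemma 4 therefore gives
$$\begin{aligned}&\textstyle\sum_l g_l\ge0\ \text{ and }\ \mathrm E\sum_lg_l\le C\Delta\quad\text{if }D=0,\\&\textstyle\sum_lg_l\ge\frac1{16}\sum_ld(\theta_l)^2\mathbf 1_{\Omega_l}-C\Delta,\\&\textstyle\mathrm E\big(\sum_l(T_l-g_l)\big)^2\le C(\Delta^2+D\Delta)+C_0D^2/K.\end{aligned}\tag{11}$$

Reject when $\sum_lT_l>C_1\Delta$. If $D=0$, the first and third lines bound the rejection probability by $\eta/2$ for large $C_1$.

Suppose that $D\ge C_2\Delta$. By Markov's inequality, $\sum_ld(\theta_l)^2\mathbf 1_{\Omega_l}\ge D/2$ except with probability $16e^{2-K/8}$. By Chebyshev's inequality, $|\sum_l(T_l-g_l)|\le D/64$ except with probability $C/C_2+C_0/K$. When both bounds hold, $\sum_lT_l\ge D/64-C\Delta$. Choosing $K$, then $C_1$, then $C_2$ large makes the second error probability at most $\eta/2$. ∎

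By Lemma 1, the second term of the rate cannot be reduced for $n\le p^2$ even if every feature is known to change at most twice.

## 7 Continuously Observed Curves

We now consider the infinite model of Li and Ghosal (2018) with $r\ge1$ replications,
$$dY_i(t)=f_i(t)\,dt+r^{-1/2}dB_i(t),\qquad i=1,\dots,n,$$
where the $B_i$ are independent Brownian motions. Number the wavelet coefficients of $f_i$ by increasing level as $\beta^{(i)}_1,\beta^{(i)}_2,\dots$. Then $\theta_l=\sqrt r(\beta_l^{(1)},\dots,\beta_l^{(n)})$ is observed as in Section 2.

Fix $s>0$ and put $V=nr$. We restrict both hypotheses to the Sobolev ball
$$\frac1n\sum_i\sum_ll^{2s}|\beta_l^{(i)}|^2\le1,\qquad\text{that is,}\qquad\sum_ll^{2s}\|\theta_l\|^2\le V.$$
The mean squared $L_2$-distance of the curves from the model is $D/V$. Let $\Delta_s^*$ be the minimax separation for $D$ over this ball.

**Theorem 2.** *Let $m_*=\min(n,V^{1/(10s+5)})$ and*
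$$\Delta=(Vn^{2s})^{1/(4s+1)}+\big(V^3m_*^{(2s-3)_+}\big)^{1/(8s+3)}.$$
*Then $\Delta\lesssim\Delta_s^*\lesssim\Delta\log^{21}n$. In particular, for fixed $n$, the minimax separation in $L_2$-distance is of exact order $r^{-4s/(8s+3)}$ as $r\to\infty$.*

*Proof.* For the lower bound, we place the priors on the first $p$ features and set the others to zero. Let $\epsilon$ be a small constant.

First use Lemma 2 with $p=\lceil(V/\sqrt n)^{2/(4s+1)}\rceil$ and $\delta^2=\epsilon(np)^{-1/2}$. The Sobolev sum is $O(\epsilon V)$, and the separation $\sqrt{np}$ has the order of the first term of $\Delta$.

Next use Lemma 1, with $m=1$ if $s\le3/2$ and $m=\lfloor m_*\rfloor$ otherwise. Take
$$p=\big\lceil(Vm^{-5/4})^{4/(8s+3)}\big\rceil\ge m^5,\qquad\nu=\epsilon(m/p)^{1/4}\le1/m .$$
Since $N_m\gtrsim m$, we have $p\chi^2\lesssim\epsilon^4$. The Sobolev sum is at most $4p^{2s+1}\nu m\lesssim\epsilon V$, and $p\nu$ has the order of the second term of $\Delta$.

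For the upper bound, group the features into levels $\{p\le l<2p\}$, $p=1,2,4,\dots$. On level $p$, we have $\sum_l\|\theta_l\|^2\le V_p:=Vp^{-2s}$. Discard the levels with $V_p\le\Delta$, which contribute $O(\Delta)$ to $D$. On each remaining level, use the statistic of Section 5 with
$$m_p=\min\big\{n,\lceil\min(V_p,p)/\Delta\rceil\big\},\qquad w_p=(m_p/p)^{1/4}\le1 .$$

The remaining levels have $p<(V/\Delta)^{1/(2s)}$. By the definition of $\Delta$, they satisfy $np\le\Delta^2$ and $p^3\le\Delta^4$. We claim that
$$p^3m_p\lesssim\Delta^4.\tag{12}$$
This is clear if $m_p=1$. Otherwise $m_p\le\min(n,2V_p/\Delta,2p/\Delta)$, and there are three cases.

- If $s\le3/2$, then $p^3m_p\lesssim p^{3-2s}V/\Delta\le(V/\Delta)^{3/(2s)}\le\Delta^4$.
- If $s>3/2$ and $m_*=n$, then $p^3m_p\lesssim p^3(V_p/\Delta)^{3/(2s)}n^{1-3/(2s)}=(V^3n^{2s-3}/\Delta^3)^{1/(2s)}\le\Delta^4$.
- If $s>3/2$ and $m_*<n$, then $\Delta\ge V^{4/(10s+5)}$. Hence $p^3m_p\lesssim p^3V_p^{4/(2s+1)}p^{(2s-3)/(2s+1)}/\Delta=V^{4/(2s+1)}/\Delta\le\Delta^4$.

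By (12), $pw_p\lesssim\min(\Delta,n^{1/4}p^{3/4})$. Since $p^{3/4}\le\Delta$, the tolerances add up to $\sum_ppw_p\lesssim\Delta\log n$.

Under the null hypothesis, level $p$ contributes $O(\min(\Delta,p))$ to $\mathrm E\sum_lg_l$, and contributes nothing unless $m_p<n$. The latter requires $\Delta<V_p\le n\Delta$ or $p\le n\Delta$. Hence $\mathrm E\sum_lg_l\lesssim\Delta\log n$.

Finally, $N_{m_p}+\log^{21}n\lesssim m_p\log^{21}n$, while $pm_p/w_p^2=(pw_p)^2$ and $m_p/w_p^2\le pw_p\lesssim\Delta$. By Lemma 4, (11) holds on the remaining levels with $\Delta\log^{21}n$ in place of $\Delta$. The argument following (11) completes the proof. ∎

For fixed $n$, the rate $r^{-4s/(8s+3)}$ lies strictly between the estimation rate $r^{-s/(2s+1)}$ and the rate $r^{-2s/(4s+1)}$ for testing with known change times. For growing $n$, we have not determined the logarithmic factor in Theorem 2.
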